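# ROBUST GROMOV–WASSERSTEIN DISCREPANCY: SIMPLER PROOFS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The robust Gromov–Wasserstein discrepancy (RGWD) compares two graphs while an adversary perturbs the pairwise relations of one of them. Liu et al. (2023) introduced it together with a theorem on its basic properties and a convergence theorem for projected gradient descent. However, their proofs track the optimal perturbation throughout and rely on long joint smoothness estimates. This paper gives short proofs that need neither. Reading the objective as a mean square yields the lower bound, the triangle inequality and permutation invariance without solving the inner problem. Reading it as a quadratic form with bounded coefficients yields the convergence rate, with the published constants and with smaller ones. The published equality case of the lower bound is false without a further hypothesis. We prove the exact criterion, which agrees with the published one for graphs with positive weights and no twin nodes.

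## 1 INTRODUCTION

The Gromov–Wasserstein discrepancy (GWD) compares graphs of different sizes by softly matching their nodes (Mémoli, 2011; Peyré et al., 2016). It serves as the loss in graph dictionary learning (Vincent-Cuaz et al., 2021), where each graph is described by a *pairwise relation matrix* (PRM).

Since observed PRMs are noisy, Liu et al. (2023) replaced GWD by a minimax variant, RGWD. Their main result, Theorem 1, gives a closed-form inner maximizer, a lower bound with its equality case, a triangle inequality, and invariance under node reordering. Their Theorem 2 bounds the convergence rate of a numerical scheme. We know of no other proofs of these results. The published ones do more work than the statements require. They derive the lower bound and the invariance from the sign pattern of the maximizer, and they estimate derivatives in the perturbation, which the algorithm never uses.

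**Contributions.** We simplify the proofs of both theorems. In Theorem 1, the last three properties become independent of the first. The lower bound follows by averaging two constant perturbations. The triangle inequality and the invariance follow from relations that hold for every perturbation. In Theorem 2, two elementary bounds on a quadratic form replace the joint Lipschitz and smoothness lemma, which occupies most of the original argument. No result of Liu et al. and no metric property of GWD is assumed.

Two clauses of Theorem 1 need correction. The formula for the maximizer tacitly assumes symmetric PRMs, and we extend it to arbitrary ones. The claim that only isomorphic graphs attain the lower bound is false (Example 1), and we determine exactly which pairs attain it. Everything else is proved as published or in a stronger form.

Sec. 2 fixes the notation, Sec. 3 states the results, and Sec. 4 credits the earlier ideas that we use. Complete proofs are in Appendix A.

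## 2 PRELIMINARY

### 2.1 OPTIMAL TRANSPORT

**Notation.** For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius inner product and norm, and $\|\cdot\|_\infty$ is the largest absolute entry. For a real random variable $Z$, we write $\|Z\|=(\mathbb E Z^2)^{1/2}$.

**Transport plans.** For probability vectors $\mathbf p$ and $\mathbf q$, let $\Pi(\mathbf p,\mathbf q)$ be the compact convex set of nonnegative matrices with row sums $\mathbf p$ and column sums $\mathbf q$. Such a *plan* is the joint law of two random indices with laws $\mathbf p$ and $\mathbf q$.

### 2.2 GRAPH REPRESENTATION AND COMPARISON

**Graphs and isomorphism.** A graph is a pair $\mathcal G=(\mathbf C,\mathbf p)$, where the PRM $\mathbf C$ is a real square matrix and $\mathbf p$ is a probability vector of node weights. Two graphs are *isomorphic* if some bijection of their nodes preserves all weights and all PRM entries.

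**Reduction.** Two nodes are *twins* if their rows in the PRM are equal and their columns are equal. This is an equivalence relation, and $C_{ij}$ depends only on the classes of $i$ and $j$. The *reduction* of a graph is obtained by deleting the nodes of weight zero and then merging each twin class into one node that carries the weight of the class. A graph is *reduced* if its weights are positive and no two distinct nodes are twins. Every reduction is reduced.

### 2.3 MOREAU ENVELOPE

For a continuous function $h$ on a compact convex set $\Pi$, let
$$h_\lambda(\mathbf T)=\min_{\mathbf S\in\Pi}\Big\{h(\mathbf S)+\tfrac1{2\lambda}\|\mathbf T-\mathbf S\|_F^2\Big\}.$$
We use two textbook facts, both only for Theorem 2. First, the Euclidean projection onto $\Pi$ is 1-Lipschitz. Second, suppose that $h+\frac\rho2\|\cdot\|_F^2$ is convex and $0<\lambda<1/\rho$. Then the minimizer $\mathbf S$ is unique, and $h_\lambda$ is differentiable with
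$$\nabla h_\lambda(\mathbf T)=(\mathbf T-\mathbf S)/\lambda \tag{1}$$
(see Davis and Drusvyatskiy, 2018, Eq. (1.3)).

## 3 ROBUST GROMOV–WASSERSTEIN DISCREPANCY

Throughout, $\mathcal G^{\rm s}=(\mathbf C^{\rm s},\mathbf p^{\rm s})$ and $\mathcal G^{\rm t}=(\mathbf C^{\rm t},\mathbf p^{\rm t})$ have $n^{\rm s}$ and $n^{\rm t}$ nodes, $\Pi=\Pi(\mathbf p^{\rm s},\mathbf p^{\rm t})$, and $\epsilon\ge0$.

**Definition 1 (Liu et al., 2023)** *Let $\mathcal U_\epsilon$ be the set of symmetric $n^{\rm t}\times n^{\rm t}$ matrices $\mathbf E$ with $\|\mathbf E\|_\infty\le\epsilon$. Put*
$$f(\mathbf T,\mathbf E)=\sum_{i,j,i',j'}(C^{\rm s}_{ij}-C^{\rm t}_{i'j'}-E_{i'j'})^2\,T_{ii'}T_{jj'},\qquad \phi(\mathbf T)=\max_{\mathbf E\in\mathcal U_\epsilon}f(\mathbf T,\mathbf E).$$
*Then*
$$\mathrm{RGWD}(\mathcal G^{\rm s},\mathcal G^{\rm t},\epsilon)=\min_{\mathbf T\in\Pi}\sqrt{\phi(\mathbf T)},\qquad \mathrm{GWD}(\mathcal G^{\rm s},\mathcal G^{\rm t})=\min_{\mathbf T\in\Pi}\sqrt{f(\mathbf T,\mathbf 0)}.$$

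All extrema are attained, by continuity and compactness.

### 3.1 PROPERTIES OF RGWD

The first property below solves the inner problem. The second identifies the pairs of graphs that RGWD regards as closest. The third is the triangle inequality, sharpened so that the adversary acts on only one of the two legs. The fourth says that node labels are irrelevant.

**Theorem 1** *RGWD has the following properties.*

1. *For $\mathbf T\in\Pi$, let $G_{i'j'}=\sum_{i,j}T_{ii'}T_{jj'}(C^{\rm s}_{ij}-C^{\rm t}_{i'j'})$. A maximizer of $f(\mathbf T,\cdot)$ over $\mathcal U_\epsilon$ is*
$$E_{i'j'}(\mathbf T)=\begin{cases}\epsilon,&\text{if }G_{i'j'}+G_{j'i'}\le0,\\-\epsilon,&\text{otherwise.}\end{cases}$$
*For symmetric PRMs, the condition is simply $G_{i'j'}\le0$.*

2. *$\mathrm{RGWD}(\mathcal G^{\rm s},\mathcal G^{\rm t},\epsilon)\ge\epsilon$, with equality if and only if the reductions of the two graphs are isomorphic. In particular, isomorphic graphs always attain equality, and reduced graphs attain it only if they are isomorphic.*

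3. *Any three graphs satisfy*
$$\begin{aligned}\mathrm{RGWD}(\mathcal G^1,\mathcal G^3,\epsilon)&\le\mathrm{GWD}(\mathcal G^1,\mathcal G^2)+\mathrm{RGWD}(\mathcal G^2,\mathcal G^3,\epsilon)\\&\le\mathrm{RGWD}(\mathcal G^1,\mathcal G^2,\epsilon)+\mathrm{RGWD}(\mathcal G^2,\mathcal G^3,\epsilon).\end{aligned}$$

4. *RGWD is unchanged when either graph $(\mathbf C,\mathbf p)$ is replaced by $(\mathbf Q^\top\mathbf C\mathbf Q,\mathbf Q^\top\mathbf p)$ for a permutation matrix $\mathbf Q$.*

Liu et al. state the second property without passing to reductions. The next example shows that this step cannot be omitted.

**Example 1 (Equality without isomorphism)** *Let $\mathcal G^{\rm s}$ be a single edge and $\mathcal G^{\rm t}$ a 4-cycle, with adjacency matrices as PRMs and uniform weights. Let $\mathbf T$ spread one endpoint of the edge evenly over two opposite nodes of the cycle, and the other endpoint over the remaining two. Then $C^{\rm s}_{ij}=C^{\rm t}_{i'j'}$ whenever $T_{ii'}T_{jj'}>0$, so $\phi(\mathbf T)=\epsilon^2$. Hence RGWD equals $\epsilon$, although the graphs have different numbers of nodes.*

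More generally, any graph that is not reduced forms a counterexample with its own reduction. The published criterion does hold for heat kernels and shortest-path metrics with positive node weights, because these matrices have distinct rows. It also holds for uniformly weighted graphs of equal size, because twin classes of equal weight then have equal cardinality.

### 3.2 NUMERICAL SCHEME OF RGWD

The scheme of Liu et al. alternates an exact inner maximization with a projected gradient step.

---

**Algorithm 1** Projected gradient descent (Liu et al., 2023)

1. **Input:** $\mathbf T_0\in\Pi$, step-size $\eta>0$, and an integer $N\ge1$.
2. For $\tau=0,\dots,N-1$, choose a maximizer $\mathbf E_\tau$ of $f(\mathbf T_\tau,\cdot)$ over $\mathcal U_\epsilon$ and set $\mathbf T_{\tau+1}=\mathrm{Proj}_\Pi\big(\mathbf T_\tau-\eta\nabla_{\mathbf T}f(\mathbf T_\tau,\mathbf E_\tau)\big)$.
3. **Output:** $\hat{\mathbf T}=\mathbf T_\tau$, with $\tau$ uniform on $\{1,\dots,N\}$.

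---

The original algorithm samples indices from $1$ onward, whereas its proof averages over $\{0,\dots,N\}$. We cover both conventions. As in that proof, the Moreau envelope is taken over $\Pi$.

**Theorem 2** *Let $n=\max\{n^{\rm s},n^{\rm t}\}$, $U_1=\max\{\|\mathbf C^{\rm s}\|_\infty,\|\mathbf C^{\rm t}\|_\infty\}$ and $\kappa=(2U_1+\epsilon)^2$. Suppose that $\gamma,l>0$ and*
$$l\ge2n^2\kappa,\qquad L\ge\tfrac83n\kappa. \tag{2}$$
*With $\eta=\gamma/\sqrt{N+1}$, Algorithm 1 achieves*
$$\mathbb E\big[\|\nabla\phi_{1/2l}(\hat{\mathbf T})\|_F^2\big]\le2\,\frac{\phi_{1/2l}(\mathbf T_0)-\min_\Pi\phi+lL^2\gamma^2}{\gamma\sqrt{N+1}}.$$
*The same bound holds if the output index is uniform on $\{0,\dots,N\}$.*

This contains the published theorem. The constants there are maxima of two terms each and involve a quantity $U_2\ge\|\mathbf p^{\rm t}\|_2\ge n^{-1/2}$. They satisfy $l\ge2\sqrt2\,U_2^2>0$ and
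$$l\ge\sqrt2\,n^3(10U_1^2+6U_1\epsilon+4\epsilon^2),\qquad L\ge2\sqrt2\,\kappa U_2n^3.$$
The bracket equals $2\kappa+2(U_1^2-U_1\epsilon+\epsilon^2)\ge2\kappa$, and $2\sqrt2>8/3$, so (2) holds.

## 4 RELATED WORK

**Robust GW discrepancies.** RGWD, Algorithm 1 and the original forms of both theorems are due to Liu et al. (2023). Our proof of the first property is their expansion of the square, written compactly. Other robust variants relax the marginal constraints (Kong et al., 2023), and their metric properties require a separate analysis (Chhoa et al., 2024).

**Metric properties of GW.** Gluing two plans and applying Minkowski's inequality is the standard proof of the GW triangle inequality (Mémoli, 2011; Chowdhury and Mémoli, 2019, Theorem 16). Liu et al. also use it. Their first step, however, bounds RGWD by the cost of the glued plan under a perturbation that is optimal for a different plan, and this is not justified. Estimating all perturbations at once removes that step.

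**Weak isomorphism.** GWD vanishes exactly on *weakly isomorphic* networks (Sturm, 2012; Chowdhury and Mémoli, 2019, Theorem 18). Merging twins is known to produce a minimal representative of a finite network (see Taveras et al., 2025). Our equality criterion carries this known description over to RGWD, with a direct finite proof.

**Weakly convex optimization.** The use of the Moreau envelope as a potential, and the descent computation below, come from Davis and Drusvyatskiy (2018, Theorem 2.1). Jin et al. (2020) applied the method to minimax problems with a maximization oracle. These general results leave the constants for RGWD to be established, and that is the part we shorten. The view of the GW objective as a quadratic form in the plan is standard (Peyré et al., 2016).

## 5 CONCLUSION

The closed-form perturbation is useful for computing RGWD, but none of the other properties depends on it. They follow from the norm structure of the objective. The convergence rate needs only the fact that, for each fixed perturbation, the objective is a quadratic form with coefficients in $[0,\kappa]$.

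# Appendix

## A OMITTED PROOFS

**Proof of Theorem 1:** Given a plan $\mathbf T$, draw $(I,I')$ and $(J,J')$ independently from it. With $Z=C^{\rm s}_{IJ}-C^{\rm t}_{I'J'}$, Definition 1 reads
$$f(\mathbf T,\mathbf E)=\|Z-E_{I'J'}\|^2. \tag{3}$$

**(i)** For symmetric $\mathbf E$, expanding (3) gives
$$f(\mathbf T,\mathbf E)=\|Z\|^2-\langle\mathbf G+\mathbf G^\top,\mathbf E\rangle+\|E_{I'J'}\|^2.$$
The matrix $\mathbf E(\mathbf T)$ lies in $\mathcal U_\epsilon$. It maximizes the linear term by its choice of signs, and the quadratic term because all its entries are $\pm\epsilon$. For symmetric PRMs, exchanging $i$ and $j$ shows that $\mathbf G=\mathbf G^\top$.

**(ii)** The constant matrices with entries $\epsilon$ and $-\epsilon$ are both admissible, so
$$\phi(\mathbf T)\ge\tfrac12\|Z-\epsilon\|^2+\tfrac12\|Z+\epsilon\|^2=\|Z\|^2+\epsilon^2.$$
If $Z=0$ almost surely, then (3) gives $\phi(\mathbf T)\le\epsilon^2$. Hence $\mathrm{RGWD}\ge\epsilon$, with equality exactly when some plan has $Z=0$ almost surely.

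Suppose that $\mathbf T$ is such a plan. Delete the nodes of weight zero, and call $i,i'$ *partners* if $T_{ii'}>0$. Every node has a partner, and for any partner pairs $(i,i')$ and $(j,j')$,
$$C^{\rm s}_{ij}=C^{\rm t}_{i'j'}. \tag{4}$$
Thus the row and column of a node determine those of any of its partners, and conversely. So for partner pairs $(i,i')$ and $(k,k')$, the nodes $i,k$ are twins if and only if $i',k'$ are. Partnership therefore induces a bijection between twin classes. It preserves entries by (4). It preserves weights because $\mathbf T$ moves mass only between corresponding classes.

Conversely, suppose that the reductions are isomorphic. Draw a source class according to its weight. Then draw $I$ from that class and $I'$ from its image, each in proportion to the node weights. The law of $(I,I')$ is a plan with $Z=0$.

**(iii)** Let $\mathbf T^{12}$ be optimal for $\mathrm{GWD}(\mathcal G^1,\mathcal G^2)$ and $\mathbf T^{23}$ for $\mathrm{RGWD}(\mathcal G^2,\mathcal G^3,\epsilon)$. Draw $(I_1,I_2)$ from $\mathbf T^{12}$, and then $I_3$ from the conditional law of $\mathbf T^{23}$ given $I_2$. Then $(I_2,I_3)$ has law $\mathbf T^{23}$, and the law of $(I_1,I_3)$ is a plan $\mathbf T^{13}\in\Pi(\mathbf p^1,\mathbf p^3)$. Let $(J_1,J_2,J_3)$ be an independent copy of the triple. For every admissible perturbation $\mathbf E$ of $\mathcal G^3$,
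$$\begin{aligned}\|C^1_{I_1J_1}-C^3_{I_3J_3}-E_{I_3J_3}\|&\le\|C^1_{I_1J_1}-C^2_{I_2J_2}\|+\|C^2_{I_2J_2}-C^3_{I_3J_3}-E_{I_3J_3}\|\\&\le\mathrm{GWD}(\mathcal G^1,\mathcal G^2)+\mathrm{RGWD}(\mathcal G^2,\mathcal G^3,\epsilon).\end{aligned}$$
The maximum of the left side over $\mathbf E$ is at least $\mathrm{RGWD}(\mathcal G^1,\mathcal G^3,\epsilon)$, since $\mathbf T^{13}$ is feasible. Finally, $\mathrm{GWD}\le\mathrm{RGWD}$ because $\mathbf 0\in\mathcal U_\epsilon$.

**(iv)** Renaming nodes maps plans bijectively to plans and perturbations bijectively to perturbations, and it leaves (3) unchanged. ∎

For Theorem 2, all the information needed about $f$ is in the next lemma.

**Lemma 3** *Assume (2). Then $\phi+\frac l4\|\cdot\|_F^2$ is convex, and $\|\nabla_{\mathbf T}f(\mathbf T,\mathbf E)\|_F\le\frac34L$ for all $\mathbf T\in\Pi$ and $\mathbf E\in\mathcal U_\epsilon$.*

**Proof:** For fixed $\mathbf E$, the function $f(\cdot,\mathbf E)$ is a quadratic form in at most $n^2$ variables, with coefficients $(C^{\rm s}_{ij}-C^{\rm t}_{i'j'}-E_{i'j'})^2\in[0,\kappa]$.

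**(i)** Let the positive entries of a matrix $\mathbf D$ sum to $a$ and its negative entries to $-b$. Only products of entries of opposite sign contribute negatively to the form, so
$$f(\mathbf D,\mathbf E)\ge-2\kappa ab\ge-\tfrac\kappa2(a+b)^2\ge-\tfrac{\kappa n^2}2\|\mathbf D\|_F^2\ge-\tfrac l4\|\mathbf D\|_F^2.$$
Hence $f(\cdot,\mathbf E)+\frac l4\|\cdot\|_F^2$ is a nonnegative quadratic form. It is therefore convex, and so is its maximum over $\mathbf E$.

**(ii)** The entries of a plan are nonnegative and sum to one, so each partial derivative lies in $[0,2\kappa]$. The gradient has norm at most $2n\kappa\le\frac34L$. ∎

**Proof of Theorem 2:** Write $M=\phi_{1/2l}$. Fix $\mathbf T\in\Pi$ and a maximizer $\mathbf E$ of $f(\mathbf T,\cdot)$, and let $\mathbf S\in\Pi$ attain the minimum defining $M(\mathbf T)$. Put
$$\mathbf H=\nabla_{\mathbf T}f(\mathbf T,\mathbf E),\qquad\mathbf D=\mathbf T-\mathbf S,\qquad\mathbf V=\nabla M(\mathbf T)=2l\mathbf D,$$
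where the last equality follows from (1) and Lemma 3.

We compare the one-sided slopes of $u(s)=\phi(\mathbf S+s\mathbf D)$ at the two ends of $[0,1]$:
$$2l\|\mathbf D\|_F^2\;\le\;u'_+(0)\;\le\;u'_-(1)+\tfrac l2\|\mathbf D\|_F^2\;\le\;\langle\mathbf H,\mathbf D\rangle+\tfrac l2\|\mathbf D\|_F^2.$$
The first inequality holds because $u(s)+l(1-s)^2\|\mathbf D\|_F^2$ is minimized over $[0,1]$ at $s=0$. The second, and the existence of the slopes, follow from the convexity of $u(s)+\frac l4s^2\|\mathbf D\|_F^2$. The third holds because $u(s)\ge f(\mathbf S+s\mathbf D,\mathbf E)$, with equality at $s=1$. Rearranging, and then applying Cauchy–Schwarz and Lemma 3, we obtain
$$\langle\mathbf H,\mathbf V\rangle\ge\tfrac34\|\mathbf V\|_F^2,\qquad\|\mathbf V\|_F\le L. \tag{5}$$

Let $\mathbf T^+=\mathrm{Proj}_\Pi(\mathbf T-\eta\mathbf H)$. Use $\mathbf S$ as a competitor in the definition of $M(\mathbf T^+)$. Since the projection is 1-Lipschitz and fixes $\mathbf S$,
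$$\begin{aligned}M(\mathbf T^+)&\le\phi(\mathbf S)+l\|\mathbf D-\eta\mathbf H\|_F^2\\&=M(\mathbf T)-\eta\langle\mathbf H,\mathbf V\rangle+l\eta^2\|\mathbf H\|_F^2\\&\le M(\mathbf T)-\tfrac34\eta\|\mathbf V\|_F^2+l\eta^2L^2.\end{aligned} \tag{6}$$
Moreover, the arithmetic–geometric mean inequality and (5) give
$$M(\mathbf T)-\min_\Pi\phi+l\eta^2L^2\ge l\|\mathbf D\|_F^2+l\eta^2L^2\ge\eta L\|\mathbf V\|_F\ge\eta\|\mathbf V\|_F^2. \tag{7}$$

Set $a_\tau=\|\nabla M(\mathbf T_\tau)\|_F^2$. Adding (6) at $\mathbf T_0,\dots,\mathbf T_{N-1}$ and (7) at $\mathbf T_N$ yields
$$\eta\Big(\tfrac34\sum_{\tau=0}^{N-1}a_\tau+a_N\Big)\le M(\mathbf T_0)-\min_\Pi\phi+lL^2\gamma^2.$$
In the bracket, each of $a_0,\dots,a_N$ has coefficient at least $\frac12$. Each of $a_1,\dots,a_N$ has coefficient at least $\frac{N+1}{2N}$, since this fraction is $1$ for $N=1$ and at most $\frac34$ for $N\ge2$. Under either sampling convention, the bracket is therefore at least $\frac{N+1}2\,\mathbb E[a_\tau]$. Dividing by $\eta(N+1)/2=\gamma\sqrt{N+1}/2$ completes the proof. ∎
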